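\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of an Unknown Horizon in 1-Dimensional Exp. Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Preliminaries}

Let $Q$ be a $\sigma$-finite measure on the real line that is not concentrated in one point. Put $Z(\beta)=\int e^{\beta x}\,dQx$ and $\psi=\log Z$, and let $\Theta=(\beta_{\inf},\beta_{\sup})$ be a non-empty interval on which $Z$ is finite. The family $\{P_\beta\mid\beta\in\Theta\}$ may be full or truncated. For $n$ outcomes with sum $T_n$, its densities with respect to $Q^n$ are
\[
p_\beta(x^n)=e^{\beta T_n-n\psi(\beta)} .
\]
The mean is $\mu_\beta=\psi'(\beta)$ and the Fisher information is $I_\beta=\psi''(\beta)$. With $\hat p=\sup_\beta p_\beta$, the \emph{Shtarkov integral} and the \emph{Jeffreys integral} are
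\[
S_n=\int\hat p(x^n)\,dQ^n,\qquad J=\int_\Theta I_\beta^{1/2}\,d\beta .
\]
Throughout we assume that $S_1<\infty$.

If the horizon $n$ is known, the minimax regret is $\log S_n$. It is attained by the normalized maximum likelihood (NML) density $\hat p/S_n$ \cite{Sht}. A \emph{strategy} $\pi$ does not know the horizon. It is a single distribution on infinite sequences, with marginal densities $\pi(x^n)$. Its \emph{excess regret} is
\[
e_n(\pi)=\operatorname*{ess\,sup}_{x^n}\log\frac{\hat p(x^n)}{\pi(x^n)}-\log S_n ,
\]
and the \emph{price of an unknown horizon} is
\[
\Delta_N=\inf_\pi\max_{n\le N}e_n(\pi).
\]

For compact subsets of the interior of the parameter space, Rissanen \cite{Ris} obtained
\begin{equation}\label{ris}
\log S_n=\tfrac12\log\tfrac{n}{2\pi}+\log J+o(1).
\end{equation}
Takeuchi and Barron \cite{TB} reach this value on non-compact 1-dimensional families with $J<\infty$, using priors that depend on $n$. Earlier work on horizon-free strategies asks whether the excess can be zero or tend to zero. Bartlett et al.\ \cite{Bar} show that in dimension one the (conditional) NML strategy is horizon-free only for the Gaussian, Gamma and Tweedie $3/2$ families. Watanabe and Roos \cite{WR} show that $e_n\to0$ is impossible for the multinomial family, although a bounded excess is possible there \cite{XB}. An unbounded price, of iterated-logarithm order, has been found for a different problem, that of e-processes for a Gaussian location null \cite{Cor}.

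Gr\"unwald and Harremo\"es \cite{GH} discovered families with $S_1<\infty$ and $J=\infty$. For these, NML exists at every horizon but (\ref{ris}) says nothing. Harremo\"es \cite{Har} observed that the Jeffreys posterior of their example never becomes proper, so the usual horizon-free substitute for NML is unavailable. We ask whether some other strategy can take its place, and if not, how much must be lost.

\section{Results}

The Jeffreys integral decides whether the horizon matters by more than a constant.

\begin{theorem}\label{t1}
Consider a 1-dimensional exponential family with $S_1<\infty$.
\begin{enumerate}
\item If $J<\infty$, some Bayes mixture has $\sup_n e_n<\infty$.
\item If $J=\infty$, then $e_n(\pi)\to\infty$ for every strategy $\pi$.
\end{enumerate}
\end{theorem}

The first statement is to be expected from \cite{TB,XB}. Our main result measures the loss in the second case. Call $n_1<\dots<n_K$ a \emph{chain} if for all $j<K$
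\begin{equation}\label{chain}
2\Big(\frac{n_{j+1}}{n_j}\Big)^{1/2}\le\frac{S_{n_{j+1}}}{S_{n_j}}\le\frac12\cdot\frac{n_{j+1}}{n_j}.
\end{equation}
So at each step $S_n/\sqrt n$ at least doubles and $S_n/n$ at least halves. Such sequences go back to Oskolkov \cite{Osk} in approximation theory. Let $K_N$ be the length of the longest chain in $\{1,\dots,N\}$.

\begin{theorem}\label{t2}
For a 1-dimensional exponential family with $S_1<\infty$ and $J=\infty$, we have $K_N\to\infty$ and
\begin{align*}
\Delta_N&\le\log K_N+O(1),\\
\Delta_N&\ge\log K_N-\tfrac12\log\log K_N-O(1).
\end{align*}
Moreover, one Bayes mixture, chosen without knowing $N$, has $e_n\le\log K_n+2\log\log K_n+O(1)$.
\end{theorem}

Thus the fixed-horizon regrets determine the price to first order, with no condition on the tails of $Q$. The price is essentially the code length needed to say between which two members of a longest chain the horizon lies. Since (\ref{chain}) forces $n_{j+1}\ge16n_j$, it never exceeds $\log\log N+O(1)$.

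For regular tails the price can be found up to $o(1)$. Define
\[
g(\lambda)=\frac{\lambda^\lambda e^{-\lambda}}{\Gamma(\lambda)},\qquad
\kappa_\alpha=\frac{\sup_{\lambda>0}g(\lambda)\lambda^{-\alpha}}{\int_0^\infty g(\lambda)\lambda^{-\alpha-1}\,d\lambda}.
\]

\begin{theorem}\label{t3}
Let $\beta_{\sup}=0$, write $\beta=-e^{-\sigma}$, and put $q(\sigma)=\beta^2I_\beta$. Let $1<\gamma\le2$ and $\alpha=1/\gamma$. Assume that $q(\sigma)\sim c_+\sigma^{-\gamma}$ as $\sigma\to\infty$, with $c_+>0$. Assume also that either $\beta_{\inf}=-\infty$ and $q(\sigma)\sim c_-|\sigma|^{-\gamma}$ as $\sigma\to-\infty$, with $c_->0$, or the family is left-truncated at an interior point of the canonical parameter space, in which case put $c_-=0$.
\begin{enumerate}
\item If $\gamma<2$, then $S_n\sim An^\alpha$, where $A=\alpha(c_+^\alpha+c_-^\alpha)\int_0^\infty g(\lambda)\lambda^{-\alpha-1}d\lambda$, and
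\[
\Delta_N=\log\log N+\log\kappa_\alpha+o(1).
\]
\item If $\gamma=2$, then $S_n\sim A\sqrt n\log n$, where $A=(\sqrt{c_+}+\sqrt{c_-})/\sqrt{8\pi}$, and
\[
\Delta_N=\log\log\log N+o(1).
\]
\end{enumerate}
\end{theorem}

The example of \cite{GH} is $Q=\frac12\delta_0+\frac12\mathrm{Law}(e^Y)$, with $Y$ standard Cauchy and $\Theta=(-\infty,0)$. For $j=1,2$, dominated convergence gives
\begin{align*}
|\beta|^j\!\int x^je^{\beta x}\,dQx&=\frac1{2\pi}\int\frac{\exp(jz-e^z)}{1+(z+\sigma)^2}\,dz\\
&\sim\frac1{2\pi\sigma^2}\qquad(|\sigma|\to\infty).
\end{align*}
Since $Z\to1$ as $\sigma\to\infty$ and $Z\to\frac12$ as $\sigma\to-\infty$, Theorem~\ref{t3} applies with $\gamma=2$, $c_+=1/(2\pi)$ and $c_-=1/\pi$. The minimax regret of this family is therefore
\[
\tfrac12\log n+\log\log n+\log\frac{1+\sqrt2}{4\pi}+o(1),
\]
and an unknown horizon costs a further $\log\log\log N+o(1)$. If $Y$ is instead Student distributed with $\gamma-1\in(0,1)$ degrees of freedom, the same calculation leads to the first case. So the largest possible order, $\log\log N$, does occur.

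We have not determined whether the term $\frac12\log\log K_N$ in Theorem~\ref{t2} is needed, and we make no claim about higher dimensions.

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may depend on the family. All lower bounds come from disjoint events and the following inequality, valid for any event $F$ determined by $x^n$:
\begin{equation}\label{dom}
\pi(F)\ge\frac{e^{-e_n(\pi)}}{S_n}\int_F\hat p\,dQ^n .
\end{equation}

\subsection{A prior within one bit of NML}

For $a<b$ in $\Theta$, the Bhattacharyya distance is
\begin{align}
B(a,b)&=\tfrac12\psi(a)+\tfrac12\psi(b)-\psi\big(\tfrac{a+b}2\big)\notag\\
&=\tfrac12\int_a^b\min(y-a,b-y)\,I_y\,dy .\label{B}
\end{align}
We also put $B(b,a)=B(a,b)$. By (\ref{B}), $B$ is \emph{superadditive}: $B(a,b)$ is at least the sum of its values on non-overlapping subintervals. The information divergence is $D(a\|b)=\int_a^b(b-y)I_y\,dy\ge2B(a,b)$, and likewise $D(b\|a)\ge2B(a,b)$.

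Let $\hat\beta\in[\beta_{\inf},\beta_{\sup}]$ be the maximum likelihood estimate. For $\beta<b$, Chernoff's bound gives
\begin{equation}\label{tail}
P_\beta(\hat\beta(x^n)\ge b)\le e^{-nD(b\|\beta)}\le e^{-2nB(\beta,b)},
\end{equation}
and the same holds to the left of $\beta$. Put
\[
v_n(\beta)=\tfrac12E_\beta|T_n-n\mu_\beta|,\qquad L_n(a,b)=\int_a^bv_n\,d\beta ,
\]
and let $d_n(a,b)=\frac12\int|p_a-p_b|\,dQ^n$.

\begin{lemma}\label{l1}
We have $\int\max_{a\le\beta\le b}p_\beta\,dQ^n=1+L_n(a,b)$. Hence $S_n=1+\int_\Theta v_n\,d\beta$. Furthermore,
\begin{equation}\label{LB}
1-e^{-nB(a,b)}\le d_n(a,b)\le L_n(a,b)\le2e^{2nB(a,b)}-1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The likelihood is unimodal in $\beta$, so its maximum on $[a,b]$ is $p_a+\int_a^bp_\beta\,(T_n-n\mu_\beta)_+\,d\beta$. Integration over $x^n$ gives the identity.

The first inequality follows from $\min(p_a,p_b)\le\sqrt{p_ap_b}$, and the second from $\int\max(p_a,p_b)\,dQ^n=1+d_n$. For the third, write
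\begin{equation}\label{geo}
p_{(1-t)a+tb}=p_a^{1-t}p_b^t\,e^{n\chi(t)},\qquad0\le t\le1 .
\end{equation}
The function $\chi$ is concave and non-negative with $\chi(\frac12)=B(a,b)$. So $\chi\le2B(a,b)$, and the left side of (\ref{geo}) is at most $(p_a+p_b)e^{2nB(a,b)}$.
\end{IEEEproof}

The martingale and reverse martingale properties of centred sums and averages show that $v_n$ is non-decreasing and $v_n/n$ is non-increasing in $n$. Also $v_n\le\frac12\sqrt{nI_\beta}$, and $v_n/\sqrt n\to\sqrt{I_\beta/2\pi}$ by the central limit theorem.

The Marcinkiewicz--Zygmund inequality says that, for independent centred $Y_i$, $E|\sum Y_i|$ is within universal constant factors of $E(\sum Y_i^2)^{1/2}$. For i.i.d.\ variables, $E(\frac1n\sum_{i\le n}Y_i^2)^{1/2}$ is non-decreasing by Jensen's inequality. Together with Lemma~\ref{l1} and $S_1>1$, this gives
\begin{equation}\label{mz}
\frac{v_m}{\sqrt m}\le C\frac{v_n}{\sqrt n},\quad\frac{S_m}{\sqrt m}\le C\frac{S_n}{\sqrt n}\qquad(m\le n).
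\end{equation}
By dominated convergence and Fatou's lemma,
\begin{equation}\label{lim}
S_n/n\downarrow0,\qquad S_n/\sqrt n\to J/\sqrt{2\pi}\in(0,\infty].
\end{equation}

Since $\int v_1\,d\beta<\infty$, (\ref{LB}) shows that $P_\beta$ converges in total variation at both ends of $\Theta$. Call the limits $P_-$ and $P_+$. By unimodality, their densities $p_\pm$ are also the pointwise limits almost everywhere. Priors may have point masses $\delta_\pm$ at these two distributions. By Lemma~\ref{l1},
\[
w_n=\frac{\delta_-+\delta_++2v_n(\beta)\,d\beta}{2S_n}
\]
is a probability measure.

\begin{lemma}\label{l2}
Almost everywhere, $\hat p(x^n)\le2S_n\int p_\beta(x^n)\,dw_n$.
\end{lemma}

\begin{IEEEproof}
Fix $x^n$ and put $y_0=\max(p_-,p_+)/\hat p$. We may assume $y_0<1$. For $y_0<y<1$, the set $\{\beta\mid p_\beta\ge y\hat p\}$ is a compact interval $[a,b]$ with $p_a=p_b=y\hat p$. Apply (\ref{geo}) at $\hat\beta$ to get
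\[
y=e^{-n\chi(t)}=\int p_a^{1-t}p_b^t\,dQ^n\ge1-d_n(a,b).
\]
Therefore
\begin{equation}\label{level}
L_n(a,b)\ge1-y,\qquad2nB(a,b)\ge\log(1/y).
\end{equation}
For $y\le y_0$, the level set contains all these intervals, so $v_n$ has integral at least $1-y_0$ over it. Integration over $y$ gives $\int p_\beta v_n\,d\beta\ge\frac12(1-y_0^2)\hat p$. Finally, $y_0+1-y_0^2\ge1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t1}}

Suppose $J<\infty$, and use the prior $(\delta_-+\delta_++I_\beta^{1/2}d\beta)/(2+J)$. By Lemma~\ref{l2} and $2v_n\le\sqrt{nI_\beta}$, the regret is at most $\frac12\log n+\log(2+J)$. Now apply (\ref{lim}).

Suppose $J=\infty$. For large $m$, choose $a_m<b_m$ such that $v_m$ has integral $\sqrt{S_m}$ both to the left of $a_m$ and to the right of $b_m$. Let $A_m=\{\hat\beta(x^m)\in[a_m,b_m]\}$ and $\epsilon_m=5/\sqrt{S_m}$. Write $R_n$ for the NML distribution at horizon $n$. Lemma~\ref{l1} gives $R_m(A_m^c)\le\epsilon_m$.

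By (\ref{tail}) and (\ref{LB}), $\limsup P_\beta(A_m)\le2/(1+\sqrt{S_m})$ as $\beta$ tends to either end of $\Theta$. The same bound then holds for $P_\pm$. The $w_n$-mass of a compact subset of $\Theta$ is $O(\sqrt n/S_n)$, which tends to $0$. Thus Lemma~\ref{l2} gives $R_n(A_m)\le\epsilon_m$ for fixed $m$ and all large $n$.

Assume that $e_n(\pi)\le\Delta$ for infinitely many $n$. Among these choose $n_1<n_2<\cdots$ with $\sum_i\epsilon_{n_i}\le\frac12$ and $R_{n_j}(A_{n_i})\le\epsilon_{n_i}$ for $i<j$. The events $F_j=A_{n_j}\setminus\bigcup_{i<j}A_{n_i}$ are disjoint and $R_{n_j}(F_j)\ge\frac12$. By (\ref{dom}), $\pi(F_j)\ge e^{-\Delta}/2$ for every $j$, which is impossible.

\subsection{The upper bounds in Theorem \ref{t2}}

Put $n_1=1$, and let $n_{j+1}$ be the first integer after $n_j$ that satisfies (\ref{chain}). It exists by (\ref{lim}), so $K_N\to\infty$. For $n_j\le n<n_{j+1}$ we have $j\le K_n$, and one of the following holds.

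\emph{(i) $S_n>(n/2n_j)S_{n_j}$.} Then $v_n/S_n\le2v_{n_j}/S_{n_j}$, because $v_n/n$ is non-increasing.

\emph{(ii) $S_n<2(n/n_j)^{1/2}S_{n_j}$.} Let $m_j$ be the last integer in $[n_j,n_{j+1})$ with this property. By (\ref{mz}),
\[
\frac{S_n}{\sqrt n}\ge c\frac{S_{n_j}}{\sqrt{n_j}}\ge\frac c2\frac{S_{m_j}}{\sqrt{m_j}} .
\]
A second use of (\ref{mz}) gives $v_n/S_n\le Cv_{m_j}/S_{m_j}$.

As also $S_n\ge S_{n_j}$, in both cases $w_n\le C(w_{n_j}+w_{m_j})$. By Lemma~\ref{l2}, the mixture with prior $\frac12\sum_j\rho_j(w_{n_j}+w_{m_j})$ has $e_n\le\log(1/\rho_j)+O(1)$ for $n_j\le n<n_{j+1}$. Take $\rho$ uniform on $\{1,\dots,K_N\}$ for the bound on $\Delta_N$. For the last claim take $\rho_j\propto1/(j\log^2(j+1))$.

\subsection{The lower bound in Theorem \ref{t2}}

Say that an interval $U$ has \emph{size} $r$ if $I_\beta\ge cr/|U|^2$ on $U$. The constant here is fixed for the family. By (\ref{B}), a subinterval of relative length $\theta$ then has $B\ge cr\theta^2/8$. Put $\varphi(x)=\min(x,\sqrt x)$.

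\begin{lemma}\label{l3}
There are non-overlapping intervals $U_k\subset\Theta$ with summable sizes $q_k$ such that
\[
c\,s(n)\le S_n\le C\,s(n),\qquad s(t)=\sum_k\varphi(tq_k).
\]
\end{lemma}

\begin{IEEEproof}
Consider the upper end of $\Theta$; the lower end is symmetric. Choose $x_0$ with $0<\lim_{\beta\uparrow\beta_{\sup}}p_\beta(x_0)<\infty$. If $\beta_{\sup}<\infty$, tilt $Q$ so that $\beta_{\sup}=0$. If $\beta_{\sup}=\infty$, then $p_\beta(x)\to\infty$ for $x>x_0$, so $Q$ has no mass there, and we translate $x_0$ to $0$. In both cases $Z$ has a finite positive limit at the end. Now
\[
Z(\beta)^2I_\beta=\tfrac12\iint(x-y)^2e^{\beta(x+y)}\,dQx\,dQy
\]
is convex, and it is non-increasing if $\beta_{\sup}=\infty$. So there are two possibilities. Either the end is finite and $I$ is bounded near it, or near the end
\[
I_\beta\le CI_{\beta'}\quad\text{whenever }|\beta'|\le|\beta| .
\]
In the second case, use the intervals $U_k=\{2^{k-1}\le|\beta|\le2^k\}$ near the end. Let $q_k$ be the value of $\beta^2I_\beta$ at $|\beta|=2^k$. Then $U_k$ has size $q_k$, and $\beta^2I_\beta\le Cq_k$ on $U_{k+1}$.

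After removing the intervals $U_{k+1}$ at both ends, what remains of $\Theta$ is a bounded interval on which $I$ is bounded. We add to our list a compact interval inside it, not overlapping the others, with size $1$. This makes $s(n)\ge\sqrt n$.

\emph{Lower bound.} If $nq_k\ge1$, cut $U_k$ into $\lfloor\sqrt{nq_k}\rfloor$ equal parts. Each has $nB\ge c$, so $L_n\ge c$ by (\ref{LB}). Next take finitely many of the intervals with $nq_k<1$. Group them from left to right so that $\sum nq_k\in[1,2]$ in each group, apart from one leftover group with sum below $1$. By superadditivity, the convex hull of each full group has $L_n\ge c$. These two estimates and $S_n\ge1$ give $S_n\ge c\,s(n)$. The case $n=1$ shows that the $q_k$ are summable.

\emph{Upper bound.} We use $v_n\le\frac12\sqrt{nI_\beta}$ to see that the remaining interval contributes $O(\sqrt n)$ to $\int v_n$, and that $U_{k+1}$ contributes $O(\sqrt{nq_k})$. This suffices when $nq_k\ge1$. The other intervals $U_{k+1}$ can be split into $O(s(n))$ groups of adjacent intervals, each with $\sum nq_k\le2$. On such a group (\ref{B}) gives $nB\le\frac n2\int|y|I_y\,dy\le C$. So $L_n\le C$ by (\ref{LB}).
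\end{IEEEproof}

Let $K=K_N$ be large and $M=C_0\log K$, where the constant $C_0$ is fixed at the end. Suppose that $e_n(\pi)\le\Delta$ for all $n\le N$.

\emph{Step 1: blocks.} Thin a longest chain by a fixed factor and drop its last $O(\log M)$ members. By Lemma~\ref{l3}, this gives $t_0<\dots<t_R\le N/(2M)$ with $R\ge cK$ and
\[
4(t_{j+1}/t_j)^{1/2}\le s(t_{j+1})/s(t_j)\le\tfrac14\,t_{j+1}/t_j .
\]
The terms of $s(t_j)$ with $1/q_k\le t_{j-1}$ sum to at most $(t_j/t_{j-1})^{1/2}s(t_{j-1})\le s(t_j)/4$. Those with $1/q_k\ge t_{j+1}$ sum to at most $(t_j/t_{j+1})s(t_{j+1})\le s(t_j)/4$. So the finitely many terms with $t_{j-1}<1/q_k<t_{j+1}$ sum to at least $s(t_j)/2$.

For each odd $j<R$, form \emph{block $j$} from these $U_k$ as follows. If $t_jq_k\le1$, keep $U_k$ with size $q_k$. Otherwise cut it into $\lceil\sqrt{t_jq_k}\rceil$ equal parts. Each part has size $1/t_j$, after the constant in the definition of size is divided by $4$.

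We obtain $G\ge cK$ blocks, and all their intervals are non-overlapping. The intervals $V$ of block $j$ have sizes $r_V\in(1/t_{j+1},1/t_j]$, with total $\ell_j\ge s(t_j)/(2t_j)$. Give $V$ the horizon $n_V=\lceil M/r_V\rceil\le N$ and the weight $\nu_V=r_V/(G\ell_j)$. The weights sum to $1$. Since $s(t)/t$ is non-increasing,
\begin{equation}\label{SV}
S_{n_V}\le Cn_V\frac{s(t_j)}{t_j}\le\frac{CM}{G\nu_V}.
\end{equation}

Let $E_V$ be the event that $\hat\beta(x^{n_V})$ lies in the middle half of $V$. Let $d(V,W)$ be the total size of the intervals strictly between $V$ and $W$. If $\beta\in V$ and $W\neq V$, these intervals and an outer quarter of $W$ separate $\beta$ from the middle half of $W$. By (\ref{tail}) and superadditivity,
\begin{align}
P_\beta(E_W)&\le e^{-cM(1+d(V,W)/r_W)}\notag\\
&\le e^{-cM}e^{-d(V,W)/r_W}.\label{false}
\end{align}

\emph{Step 2: discarding intervals.} The sum of (\ref{false}) over $W$ can be large, because $V$ may be close to intervals of many different sizes. We remove the $W$ that cause this.

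Lay out all the intervals in their natural order on an auxiliary line, as adjacent intervals $\tilde V$ of length $r_V$. Let $\nu$ be the probability measure that puts mass $\nu_V/2$ at each end point of each $\tilde V$. Let
\[
\nu^*(z)=\sup_{h>0}\frac{\nu[z-h,z+h]}{2h}.
\]
The Hardy--Littlewood maximal inequality says that $\{\nu^*>y\}$ has length at most $3/y$. Call $W$ in block $j$ \emph{good} if $\tilde W$ contains a point $z$ with $\nu^*(z)\le6/\ell_j$. The other intervals of block $j$ have total size at most $\ell_j/2$. Hence the good intervals have total weight at least $\frac12$.

Let $W$ be good, with $z$ as above. Each other $\tilde V$ has an end point within $d(V,W)+r_W$ of $z$. Therefore
\begin{align*}
\sum_{V\ne W}\nu_Ve^{-d(V,W)/r_W}&\le2e\int e^{-|y-z|/r_W}\,d\nu(y)\\
&\le4e\,r_W\nu^*(z)\le24e\,r_W/\ell_j .
\end{align*}
Let $f_V$ be the sum of the right side of (\ref{false}) over all good $W\ne V$. Summing the last display over good $W$, we get
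\begin{equation}\label{avg}
\sum_V\nu_Vf_V\le24e\,G\,e^{-cM}.
\end{equation}

\emph{Step 3: disjoint events.} For good $V$, let $F_V$ be $E_V$ minus all $E_W$ with $W\ne V$ good and $n_W\le n_V$. These events are disjoint, and $F_V$ is determined by $x^{n_V}$.

Cut the middle half of $V$ into $m=\lfloor c_1\sqrt M\rfloor$ equal parts. If $\beta$ is the midpoint of a part, then by (\ref{tail}) the estimate $\hat\beta(x^{n_V})$ misses that part with $P_\beta$-probability at most $2e^{-cM/m^2}$. This is at most $\frac18$ for a small constant $c_1$. We use $\hat p\ge p_\beta$ on the event belonging to each part, and find
\[
\int_{F_V}\hat p\,dQ^{n_V}\ge m\big(\tfrac78-f_V\big)_+ .
\]
Now (\ref{dom}), (\ref{SV}) and (\ref{avg}) give
\[
1\ge\sum_{V\text{ good}}\pi(F_V)\ge\frac{c\,e^{-\Delta}G}{\sqrt M}\Big(\frac7{16}-24e\,Ge^{-cM}\Big).
\]
For large $C_0$ the last factor is at least $\frac14$. Hence $e^\Delta\ge cK/\sqrt{\log K}$, as required.

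\subsection{Proof of Theorem \ref{t3}}

We index the family by $\sigma$ and write $\hat\sigma$ for the estimate. By (\ref{B}), every interval has $B\le\frac12\int q\,d\sigma$, so indeed $S_1<\infty$ by (\ref{LB}). By superadditivity, a $\sigma$-interval of length $\ell\ge1$ on which $q\ge q_0$ has
\begin{equation}\label{lin}
B\ge c\,q_0\ell .
\end{equation}

With $\xi(y)=e^{-y}-1+y$, we have
\begin{equation}\label{gam}
\int_{-\infty}^\infty g(\lambda)e^{-\lambda\xi(y)}\,dy=1 .
\end{equation}
This is the identity that makes the Gamma family horizon-free in \cite{Bar}. The function $g$ is increasing and $g(\lambda)/\lambda$ is decreasing. By Stirling's formula, $g(\lambda)\le\min(\lambda,\sqrt{\lambda/2\pi})$ and $g(\lambda)\sim\sqrt{\lambda/2\pi}$ as $\lambda\to\infty$.

Fix a small $\eta>0$, and then $\epsilon>0$ with $\epsilon^{1-\alpha}\le\eta$. Choose $\delta\le\eta$ so that $q(\sigma)/q(\hat\sigma)$ is within a factor $1+\eta$ of $1$ on the \emph{window} $|\sigma-\hat\sigma|\le\delta|\hat\sigma|$, whenever $|\hat\sigma|\ge\sigma_1$. The large number $\sigma_1$ is chosen last. Constants in $O(\eta)$ depend only on the family.

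\emph{Step 1: a local estimate.} If $q$ were constant, $D(\hat\sigma\|\sigma)$ would equal $q\,\xi(\sigma-\hat\sigma)$. So on the window, $\log(\hat p/p_\sigma)=nD(\hat\sigma\|\sigma)$ is within a factor $1+\eta$ of $nq(\hat\sigma)\xi(\sigma-\hat\sigma)$. Since $\xi(y)\ge|y|-1$, the part of (\ref{gam}) with $|y|>h>1$ is at most $2e^{-\lambda(h-1)}$. Hence, if $|\hat\sigma|\ge\sigma_1$ and $nq(\hat\sigma)\ge\epsilon$,
\begin{equation}\label{loc}
\int_{\text{window}}g(nq(\sigma))\,p_\sigma(x^n)\,d\sigma=(1+O(\eta))\,\hat p(x^n).
\end{equation}

\emph{Step 2: a dominating mixture.} Define the measure
\begin{align*}
u_n={}&(1+C\eta)g(nq)\,d\sigma+3nq\,1_{\{nq\le4\epsilon\}}\,d\sigma\\
&+4v_n1_{\{|\sigma|\le2\sigma_1\}}\,d\beta+2\delta_-+2\delta_+ .
\end{align*}
We claim that $\hat p\le\int p_\sigma\,du_n$ for all $n$ beyond some $n_0$.

The first term suffices when (\ref{loc}) applies, and the point masses suffice when $\max(p_-,p_+)\ge\hat p/2$. In all other cases, $\{p_\sigma\ge\hat p/2\}$ is a compact interval, and its points satisfy $2nB(\hat\sigma,\sigma)\le\log2$. By (\ref{level}), on this interval $\int v_n\,d\beta\ge\frac12$ and $\int nq\,d\sigma\ge\log2>\frac23$.

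If $|\hat\sigma|<\sigma_1$, the interval lies in $\{|\sigma|\le2\sigma_1\}$ for large $n$, so the third term suffices. Otherwise $nq(\hat\sigma)<\epsilon$. To reach $nq>4\epsilon$ from $\hat\sigma$, one must cross a stretch of length at least $c(n/\epsilon)^\alpha$ on which $nq\ge\epsilon$. For large $n$, (\ref{lin}) excludes this, so the second term suffices. The claim follows.

\emph{Step 3: cells.} Partition $\{|\sigma|\ge\sigma_1\}$ into intervals $H$ on which $\sigma_H\le|\sigma|<(1+\delta)\sigma_H$. Let $H^\circ$ be $H$ with a fraction $\eta$ of its length removed at each end. Suppose that $nq\ge\epsilon$ on $H$. By (\ref{tail}) and (\ref{lin}), there is $c'>0$, independent of $\sigma_1$, such that
\begin{equation}\label{cell}
\begin{aligned}
P_\sigma(\hat\sigma(x^n)\notin H)&\le2e^{-c'\sigma_H}&&(\sigma\in H^\circ),\\
P_\sigma(\hat\sigma(x^n)\in H)&\le e^{-c'\sigma_H}&&(\sigma\in H'^\circ,\ H'\ne H).
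\end{aligned}
\end{equation}
The $\sigma_H$ grow geometrically, so $\sum_H2e^{-c'\sigma_H}\le\eta$ for large $\sigma_1$. The window of any $\hat\sigma\in H$ contains $H$. By (\ref{loc}), every event $F\subset\{\hat\sigma(x^n)\in H\}$ determined by $x^n$ satisfies
\begin{equation}\label{mass}
\int_F\hat p\,dQ^n\ge(1-O(\eta))\int_{H^\circ}g(nq)P_\sigma(F)\,d\sigma .
\end{equation}

\emph{Step 4: the Shtarkov integral.} Put $\tilde S_n=\int g(nq)\,d\sigma$. The substitution $\lambda=nc_\pm|\sigma|^{-\gamma}$ shows that $\tilde S_n$ has the asymptotics claimed for $S_n$. Moreover,
\[
\int_{nq\le4\epsilon}nq\,d\sigma=O(\epsilon^{1-\alpha}n^\alpha)=O(\eta)\tilde S_n ,
\]
and a bounded range of $\sigma$ contributes $O(\sqrt n)=o(\tilde S_n)$ to $\tilde S_n$ and to the mass of $u_n$. So Step 2 gives $S_n\le(1+O(\eta))\tilde S_n$ for large $n$. Summing (\ref{mass}) with $F=\{\hat\sigma\in H\}$ over the cells on which $nq\ge\epsilon$ gives the matching lower bound. Hence $S_n\sim\tilde S_n$.

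\emph{Step 5: the price.} Put $h(\sigma)=\sup_ng(nq(\sigma))/S_n$. This function is locally bounded. As $\sigma\to\pm\infty$, Step 4 gives
\begin{align*}
h(\sigma)&\sim\frac{c_\pm^\alpha\sup_\lambda g(\lambda)\lambda^{-\alpha}}{A|\sigma|}&&(\gamma<2),\\
h(\sigma)&\sim\frac{\sqrt{c_\pm}}{(\sqrt{c_+}+\sqrt{c_-})\,|\sigma|\log|\sigma|}&&(\gamma=2).
\end{align*}
For the upper estimate when $\gamma=2$, use $g(\lambda)\le\sqrt{\lambda/2\pi}$ for $n\ge q^{\eta-1}$. For smaller $n$, the bound $g(\lambda)\le\lambda$ makes the ratio $O(q^{(1+\eta)/2})$, which is negligible.

In both cases there is a fixed $\lambda_*$, depending on $\eta$, such that $n=\lceil\lambda_*/q(\sigma)\rceil$ attains $(1-\eta)h(\sigma)$ for all large $|\sigma|$. For $\gamma<2$ it is the maximizer of $g(\lambda)\lambda^{-\alpha}$, and for $\gamma=2$ it is any sufficiently large number. From now on we also require $\epsilon\le\lambda_*/2$. Put
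\[
\Lambda_N=\int_{|\sigma|\le N^\alpha}h\,d\sigma .
\]
Then $\Lambda_N\sim\kappa_\alpha\log N$ if $\gamma<2$, and $\Lambda_N\sim\log\log N$ if $\gamma=2$. It remains to show that $e^{\Delta_N}\sim\Lambda_N$.

For the upper bound, let $u$ be the supremum of the measures $u_n/S_n$ over $n_0\le n\le N$, plus $\sum_{n<n_0}2w_n$. By Step 2 and Lemma~\ref{l2}, $\int p_\sigma\,du\ge\hat p/S_n$ for all $n\le N$. Normalizing $u$ shows that $e^{\Delta_N}$ is at most its total mass. We estimate this mass term by term, recalling that $n/S_n$ is increasing.
\begin{itemize}
\item On $|\sigma|\le N^\alpha$, the first term of $u_n$ contributes at most $(1+O(\eta))\Lambda_N$.
\item The second term contributes a density of at most $12\epsilon/S_{\lfloor4\epsilon/q\rfloor}$, which is $O(\eta)h(\sigma)$ for large $|\sigma|$.
\item On $|\sigma|>N^\alpha$, these two terms have density at most $CNq/S_N$, with integral $O(N^\alpha/S_N)=O(1)$.
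\item All other terms contribute $O(1)$.
\end{itemize}
So $e^{\Delta_N}\le(1+O(\eta))\Lambda_N+O(1)$.

For the lower bound, give each cell $H$ the horizon $n_H=\lceil\lambda_*/q\rceil$, with $q$ evaluated at its inner end. Keep the cells with $n_H\le N$. They cover a range $\sigma_1\le|\sigma|\le c''N^\alpha$ with $c''>0$ independent of $N$, so $h$ has integral at least $\Lambda_N-O(1)$ over them.

Let $E_H=\{\hat\sigma(x^{n_H})\in H\}$, and let $F_H$ be $E_H$ minus all other $E_{H'}$ with $n_{H'}\le n_H$. These events are disjoint. By (\ref{cell}), $P_\sigma(F_H)\ge1-\eta$ for $\sigma\in H^\circ$. If $e_n(\pi)\le\Delta$ for all $n\le N$, then (\ref{dom}) and (\ref{mass}) give
\[
1\ge\sum_H\pi(F_H)\ge e^{-\Delta}(1-O(\eta))(\Lambda_N-O(1)).
\]
Letting first $N\to\infty$ and then $\eta\to0$ completes the proof.

\end{document}
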